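# Which dependence measures recover the weights of a generative latent structure model?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generative Flexible Latent Structure Regression (GFLSR) model is fitted by maximising a dependence measure between a projection of the predictors and a projection of the responses. The generating weights are known to be recovered when this measure is the covariance, which gives Partial Least Squares (PLS). We ask which other measures recover them, assuming only continuity in total variation weighted by the $r$-th moment. With one latent pair and unrestricted noise, the solutions are exactly the functions of the mixed cumulants of order at most $r$ that do not increase when the variables are shrunk. For $r=2$ only PLS remains. For $r<2$ only constants remain, which excludes the Spearman, Kendall, Hellinger and distance correlations. Arbitrarily small noise already forces these conclusions. When several latent pairs share one random seed, PLS is the only solution for every $r\ge2$, and we also determine all solutions under isotropic noise. Finally, for independent seeds and isotropic noise, we construct a measure that needs only two moments and recovers nonlinear components that PLS cannot see.

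## 1 Introduction

We study the choice of criterion in the GFLSR model of Grazian, Jin and Lafaye de Micheaux [1]. In that model, observable vectors $(X,Y)\in\mathbb R^p\times\mathbb R^q$ are generated from a few latent variables and additive noise. The weights of a component are fitted by solving

$$\max_{\|u\|=\|v\|=1} D(u^\top X,v^\top Y),\tag{1}$$

where the user chooses the dependence measure $D$. Covariance, correlation, Spearman's coefficient and the Hellinger correlation are all proposed in [1], and recovery of the weights is proved there for the covariance. Our question is the converse one: *for which $D$ do the generating weights solve (1)?*

Criteria of this form are common. They underlie generalised regression on orthogonal components [2], maximum rank association [3] and max-sliced mutual information [4]. Such work starts from a given measure and studies its maximiser, often under a distributional assumption such as elliptical symmetry. The model of [1] leaves the noise distribution free, and this freedom turns out to restrict $D$ severely.

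The closest characterisation theorems assume an algebraic identity. Mattner [5, 6] showed that continuous homomorphisms of the convolution semigroup factor through the cumulants. Virta [7] showed that the covariance matrix is the only suitably continuous scatter functional that is additive or fully affine equivariant. We assume neither additivity nor equivariance. Our only information is the location of a maximum, and only for small noise.

This paper makes three contributions. Theorem 1 classifies the measures that recover one latent pair under unrestricted noise. Theorem 3 classifies those that work in the shared-seed construction of [1], where the latent pairs are uncorrelated but dependent. Theorem 8 gives a nonlinear measure that works for independent seeds and isotropic noise.

Several tools are borrowed. The topology, and the reduction to characteristic functions near the origin, follow Mattner. Lemma 5 adapts the density theorem for quasi-infinitely divisible laws of Lindner, Pan and Sato [8]. Lemma 7 adapts the separation argument of Effros and Winkler [9]. The measure in Theorem 8 is built from the generalised covariances of Yeredor [10], which Podosinnikova, Bach and Lacoste-Julien [11] used for joint diagonalisation in linear two-view models.

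Section 2 defines the models and criteria, and Section 3 proves the classifications. Section 4 constructs the new measure, Section 5 gives exact examples, and Section 6 concludes. The auxiliary lemmas are proved in Appendix A.

## 2 Dependence indices in the GFLSR model

### 2.1 Model Definition

Fix $r\ge1$. All model variables are centred and have a finite $r$-th moment. For $1\le H<\min(p,q)$, let

$$X=\sum_{h=1}^H w_h\xi_h+E,\qquad Y=\sum_{h=1}^H v_h\omega_h+F,\qquad Z_h:=(\xi_h,\omega_h)=\Psi_h(U_h).\tag{2}$$

The families $(w_h)$ and $(v_h)$ are orthonormal, the seeds $U_h$ are uniform on $[0,1]$, and the maps $\Psi_h$ are Borel. The noise vectors $E$ and $F$ have densities, and $E$, $F$ and $(U_h)_h$ are independent. This is the symmetric model of [1], with nonlinear links allowed and no ordering imposed on the components.

Following [1], we distinguish two ways of generating the latent pairs.

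- **Independent seeds.** The $U_h$ are independent.
- **Shared seed.** All $U_h$ are equal, and the $2\times2$ matrices $\operatorname{Cov}(Z_h,Z_l)$ vanish for $h\ne l$. Every joint law with this property can be realised, including that of independent pairs with finite variances.

The noise is **isotropic** if $\operatorname{Var}E=\sigma_x^2I$ and $\operatorname{Var}F=\sigma_y^2I$, and **unrestricted** if no condition is added. These correspond to assumptions (b) and (c) of [1].

An **$\varepsilon$-test model** has $H=1$ and $p=q=2$, and its noise coordinates $E_1,E_2,F_1,F_2$ are independent with $L^{\max(r,2)}$-norms below $\varepsilon$. It is **homogeneous** if $E_1\overset d=E_2$ and $F_1\overset d=F_2$.

### 2.2 Model Estimation

For a signed measure $m$, put $\|m\|_{(r)}=\int(1+|x|^r)\,d|m|(x)$. Let $\mathcal P_r$ be the set of centred laws on $\mathbb R^2$ that have a density and a finite $r$-th moment. We write $D(A,B)$ for the value of $D$ at the law of $(A,B)$.

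**Definition 1.** An *index of order $r$* is a map $D:\mathcal P_r\to\mathbb R$ that is continuous for $\|\cdot\|_{(r)}$ and satisfies $D(A,B)=D(-A,B)=D(A,-B)$. It is *consistent* on a class of models if, in each of them,

$$D(u^\top X,v^\top Y)\le\max_h D(w_h^\top X,v_h^\top Y)\quad\text{for all unit vectors }u,v.\tag{3}$$

The sign condition loses nothing. Replacing $D$ by $\max_\pm D(\pm A,\pm B)$ changes the solutions of (1) only by signs. Condition (3) is deliberately weak, since it asks only that some generating pair be a maximiser. In particular, constants satisfy it.

Throughout, $a_h=u^\top w_h$ and $c_h=v^\top v_h$. We denote the Wasserstein distance of order $r$ by $W_r$. Convergence of laws in $\|\cdot\|_{(r)}$ implies convergence in $W_r$.

**Remark 1.** For $H=1$, both sides of (3) are $W_r$-continuous in the law of $Z_1$, by Lemma 4. The laws of $(\xi,f(\xi))$, with $\xi$ bounded and absolutely continuous and $f$ a polynomial, are $W_r$-dense. To see this, interpolate a finitely supported law with distinct first coordinates, spread its atoms along the graph, and recentre. Thus Theorem 1 is unchanged if consistency is required only for the regression form $Y=v_1f(\xi_1)+F$ of [1].

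### 2.3 Links to other methods

Every $W_r$-continuous measure gives an index of order $r$. The absolute Spearman and Kendall coefficients and the Hellinger correlation [12] are continuous in total variation, so they have order $1$. Distance covariance and distance correlation also have order $1$: squared distance covariance is the mean of a kernel in six independent observations [13], and this kernel is bounded by $4|A_2-A_3||B_1-B_6|$.

The classical criteria have order $2$. They depend on the covariance matrix

$$M=\begin{pmatrix}\alpha&\gamma\\ \gamma&\beta\end{pmatrix}$$

of $(A,B)$, which ranges over the cone $\Omega$ of positive definite matrices. We call

$$\left\{M\in\Omega:\ \begin{pmatrix}x+y\alpha&g\gamma\\ g\gamma&x'+y'\beta\end{pmatrix}\succeq0\right\},\qquad x,x'\ge0,\quad y,y',g\in\mathbb R,\tag{4}$$

a **ridge region**. The sublevel sets of the ridge canonical correlation $|\gamma|/\sqrt{(x+y\alpha)(x'+y'\beta)}$ of [14] have this form. That family contains PLS ($y=y'=0$) and canonical correlation analysis ($x=x'=0$). The sublevel sets of the principal component criterion $\alpha$ are also ridge regions, with $g=0$ and $y<0$.

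## 3 Theoretical Results

We give the two main theorems first. The lemmas they use are stated in Section 3.3.

### 3.1 One latent pair

Let $\kappa_{ij}$ be the joint cumulant of $i$ copies of $A$ and $j$ copies of $B$. Write

$$\kappa=(\kappa_{ij}:\ i,j\ge1,\ i+j\le r)$$

for the vector of mixed cumulants. It is empty for $r<2$ and equals $\operatorname{Cov}(A,B)$ for $2\le r<3$.

**Theorem 1.** *For an index $D$ of order $r\ge1$, the following are equivalent.*

1. *For some $\varepsilon>0$, $D$ is consistent on the $\varepsilon$-test models.*
2. *$D$ is consistent on all models with $H=1$ and unrestricted noise.*
3. *$D=G\circ\kappa$ for a function $G$ on $\kappa(\mathcal P_r)$ such that $G\big((a^ic^j\kappa_{ij})\big)\le G\big((\kappa_{ij})\big)$ whenever $|a|,|c|\le1$.*

*For $2\le r<3$, this says that $D$ is a nondecreasing function of $|\operatorname{Cov}|$. For $r<2$, it says that $D$ is constant, and the homogeneous test models already force this.*

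**Proof.** Mixed cumulants are unchanged when independent noises are added to the two coordinates. Hence the mixed cumulants of $(u^\top X,v^\top Y)$ are $a_1^ic_1^j\kappa_{ij}(Z_1)$. This shows that statement 3 implies statement 2, which clearly implies statement 1.

Assume statement 1. It is enough to show that $D$ is a function of $\kappa$. The inequality for $G$ is then (3), because $(a_1,c_1)$ ranges over $[-1,1]^2$. We proceed in four steps.

*Step 1: small noise does not change $D$.* Let $Z=(A,B)$ have its law in $\mathcal P_r$. Let $E_1,E_2,F_1,F_2$ be centred, independent of each other and of $Z$, with norms below $\varepsilon$. Put

$$N_\theta=\cos\theta\,(E_1,F_1)+\sin\theta\,(E_2,F_2).$$

Apply (3) with $w_1=v_1=(\cos\theta,\sin\theta)$ and $u=v=(\cos(\theta+\delta),\sin(\theta+\delta))$. For $t>0$ and $|\delta|<\pi/2$, the latent pair $tZ$ gives

$$D(t\cos\delta\,Z+N_{\theta+\delta})\le D(tZ+N_\theta).\tag{5}$$

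This holds even if the noises have no densities: add small i.i.d. Gaussian variables to them and pass to the limit by Lemma 4.

Fix $\theta,\theta'$ and take $\delta=(\theta'-\theta)/n$. Chaining $n$ instances of (5) gives

$$D(\cos^n\!\delta\;Z+N_{\theta'})\le D(Z+N_\theta).$$

Now $\cos^n\delta\to1$, so the signal is turned through a fixed angle with no loss in the limit, like light passing through many polarisers. Using Lemma 4 and then exchanging $\theta$ and $\theta'$, we find that

$$D(Z+N_\theta)\ \text{ does not depend on }\theta.\tag{6}$$

Take $E_2=F_1=F_2=0$ and compare $\theta=0$ with $\theta=\pi/2$. This gives

$$D(A+E_1,B)=D(A,B).\tag{7}$$

Suppose now that $r<2$ and only homogeneous test models are available. Take $F_1=F_2=0$ and let $E_1,E_2$ be i.i.d. with variance $\sigma^2<\varepsilon^2$. Comparing $\theta=0$ with $\theta=\pi/4$ in (6) shows that $E_1$ may be replaced by $(E_1+E_2)/\sqrt2$, which has the same variance. Iterate this replacement. The central limit theorem in $W_2$ shows that $D(A+E_1,B)$ depends on $E_1$ only through $\sigma$.

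Let $E^{(n)}$ equal $\pm\sigma\sqrt n$ with probability $1/(2n)$ each, and $0$ otherwise. It has variance $\sigma^2$ and tends to $0$ in $L^r$. Lemma 4 gives (7) again.

*Step 2: no independent noise changes $D$.* Let $\mathcal N$ be the set of centred laws $\mu$ on $\mathbb R$, with finite $r$-th moment, such that $D(P*(\mu\otimes\delta_0))=D(P)$ for all $P\in\mathcal P_r$. It is $W_r$-closed by Lemma 4, and it contains all small laws by (7). If $\nu\in\mathcal N$, then

$$D\big(P*((\mu*\nu)\otimes\delta_0)\big)=D\big(P*(\mu\otimes\delta_0)\big),$$

so $\mu\in\mathcal N$ if and only if $\mu*\nu\in\mathcal N$. Lemma 5 therefore applies. The second coordinate is treated in the same way, and we obtain

$$D\big(P*(\mu\otimes\nu)\big)=D(P)\tag{8}$$

for all centred $\mu,\nu$ with finite $r$-th moments.

*Step 3: $D$ depends only on the moments of order at most $r$.* Take a smooth even function that is positive on $(-\frac12,\frac12)$ and zero elsewhere. Let $\chi$ be its convolution square, normalised so that $\chi(0)=1$. Then $\chi$ is the characteristic function of an even Schwartz density. It is positive on $(-1,1)$ and zero elsewhere.

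Suppose that $P,Q\in\mathcal P_r$ have characteristic functions that agree near the origin. Let $\mu$ have characteristic function $\chi(Ls)$. For large $L$, we have $P*(\mu\otimes\mu)=Q*(\mu\otimes\mu)$, and so $D(P)=D(Q)$ by (8).

Now suppose only that $P$ and $Q$ have the same moments of order at most $r$, and take $P_n,Q_n$ from Lemma 6. These two laws have a common mean, which tends to $0$. After recentring they belong to $\mathcal P_r$, converge to $P$ and $Q$ by Lemma 4, and still have equal characteristic functions near the origin. Hence $D(P_n)=D(Q_n)$, and in the limit $D(P)=D(Q)$.

*Step 4: marginal cumulants do not matter.* Let $k=\lfloor r\rfloor$. If $k=1$, Step 3 already shows that $D$ is constant. Let $k\ge2$ and $\kappa(P)=\kappa(Q)$. Solve the Vandermonde system

$$\sum_{m=1}^{k-1}\lambda_m m^j=\kappa_{j0}(Q)-\kappa_{j0}(P),\qquad j=2,\dots,k.$$

Add centred compound Poisson noise with Lévy measure $\sum_m\lambda_m^+\delta_m$ to the first coordinate of $P$. Do the same for $Q$, using $\sum_m\lambda_m^-\delta_m$. The first marginals now have equal cumulants up to order $k$. Repeat this for the second coordinate. The resulting laws have equal cumulants, and hence equal moments, up to order $k$. Step 3 and (8) give $D(P)=D(Q)$. ∎

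Restricting the model to linear links does not rescue the other measures. Let $\mathcal L\subset\mathcal P_r$ be the set of laws of $(\zeta+\epsilon_1,\ b\zeta+\epsilon_2)$, where $b\in\mathbb R$, the three variables are independent and centred, and $\epsilon_1,\epsilon_2$ have densities. These are the latent pairs of [1] whose curve is a straight line.

**Corollary 2.** *Let $D$ have order $r<3$ and be consistent on the $\varepsilon$-test models whose latent law is in $\mathcal L$. Then the restriction of $D$ to $\mathcal L$ is a function of $|\operatorname{Cov}|$. If $r<2$, homogeneous test models suffice and the restriction is constant.*

**Proof.** The class $\mathcal L$ is stable under dilation and under adding independent noise to either coordinate. Steps 1 and 2 therefore give (8) on $\mathcal L$. As in Step 3, two laws in $\mathcal L$ whose characteristic functions agree near the origin have the same value of $D$.

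Let $\zeta'$ be Gaussian with the variance of $\zeta$ if $r\ge2$, and let $\zeta'=0$ if $r<2$. Apply Lemma 6 in dimension one to $\zeta$ and $\zeta'$, recentre, and pass to the limit by Lemma 4. This shows that $\zeta$ may be replaced by $\zeta'$. By (8), the $\epsilon_i$ may then be replaced by standard Gaussian variables. This settles $r<2$. For $r\ge2$, two Gaussian pairs with the same covariance $\gamma$ become equal in law after suitable independent Gaussian noises are added. ∎

The Spearman, Kendall, Hellinger and distance correlations are not constant on Gaussian laws. Each of them therefore fails in some model with a linear link and arbitrarily small noise vectors with i.i.d. coordinates.

**Remark 2.** Non-Gaussian noise is needed in Theorem 1. Let $\phi$ be the characteristic function of $(A,B)$. The index

$$\max_{|s|,|t|\le1}|\phi(s,t)-\phi(s,0)\phi(0,t)|\,e^{(\alpha s^2+\beta t^2)/2}$$

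is unchanged by independent Gaussian noises and does not increase under shrinking. It is therefore consistent for $H=1$ and Gaussian noise.

### 3.2 A shared seed

With independent seeds, every sum $\sum\lambda_{ij}|\kappa_{ij}|$ with $\lambda_{ij}\ge0$ is consistent for all $H$. This follows from the additivity of cumulants and $\sum_h|a_h^ic_h^j|\le1$. A shared seed removes all these higher-order solutions.

**Theorem 3.** *Let $D$ be an index of any order $r\ge2$.*

1. *$D$ is consistent on the shared-seed models with isotropic noise if and only if $D=G(M)$, where every sublevel set $\{G\le\lambda\}$ is an intersection of ridge regions.*
2. *$D$ is consistent on the shared-seed models with unrestricted noise if and only if it is a nondecreasing function of $|\operatorname{Cov}|$.*

*In both parts, models with Gaussian noise suffice for the "only if" direction.*

**Proof.** *Step 1: $D$ is a function of $M$.* Assume consistency under isotropic Gaussian noise. Let $Z$ and $Z'$ be independent, with laws in $\mathcal P_r$ and the same covariance matrix. Put $Z_\theta=\cos\theta\,Z+\sin\theta\,Z'$. Then

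$$\operatorname{Cov}(Z_\theta,Z_{\theta+\pi/2})=0,\qquad Z_{\theta+\delta}=\cos\delta\,Z_\theta+\sin\delta\,Z_{\theta+\pi/2}.$$

Let $N$ be an independent $N(0,\sigma^2I_2)$ vector and define $f(t,\theta)=D(tZ_\theta+N)$. This function is continuous by Lemma 4.

Fix $\eta\in(0,1)$. Consider the two-component model with latent pairs $tZ_\theta$ and $\eta tZ_{\theta+\pi/2}$, and Gaussian noise of variance $\sigma^2$. Take

$$u=\rho\,(\cos\delta\,w_1+\eta^{-1}\sin\delta\,w_2),\qquad \rho=(\cos^2\delta+\eta^{-2}\sin^2\delta)^{-1/2}\le1,$$

and define $v$ likewise from $v_1,v_2$. Then (3) reads

$$f(\rho t,\theta+\delta)\le\max\{f(t,\theta),\ f(\eta t,\theta+\pi/2)\}.$$

Choose $\delta=\pi/(2n)$ and iterate $n$ times from $(t,\theta)=(1,0)$. Since $\rho=1-O(n^{-2})$, letting $n\to\infty$ gives

$$f(1,\pi/2)\le\max\Big\{f(1,0),\ \max_{0\le t\le\eta,\ 0\le\theta\le\pi}f(t,\theta)\Big\}.$$

As $\eta\to0$, the inner maximum tends to $D(N)$. Also $D(N)\le f(1,0)$, by (3) for $H=1$ with $u\perp w_1$ and $v\perp v_1$. Hence $D(Z'+N)\le D(Z+N)$, and equality holds by symmetry. Letting $\sigma\to0$ gives $D(Z)=D(Z')$. Thus $D=G(M)$, and evaluation at Gaussian laws shows that $G$ is continuous on $\Omega$.

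*Step 2: the condition on $G$.* We claim that $G(M)$ is consistent under isotropic noise if and only if

$$G\Big(\sum_h\Delta_hM_h\Delta_h\Big)\le\max_hG(M_h)\tag{9}$$

for all finite families of matrices $M_h\in\Omega$ and diagonal $\Delta_h$ such that $\sum_h\Delta_h^2\preceq I$ and the sum on the left lies in $\Omega$.

In a model, let $M_h$ be the covariance matrix of $(w_h^\top X,v_h^\top Y)$, with entries $\alpha_h,\beta_h,\gamma_h$. Put $\Delta_h=\operatorname{diag}(a_h,c_h)$, $a_0^2=1-\sum_ha_h^2$ and $c_0^2=1-\sum_hc_h^2$. The covariance matrix of $(u^\top X,v^\top Y)$ is

$$\sum_{h=1}^H\Delta_hM_h\Delta_h+\operatorname{diag}(a_0^2\sigma_x^2,\ c_0^2\sigma_y^2).\tag{10}$$

Every family in (9) arises in this way. Take $p=q=H+1$, a small $\sigma=\sigma_x=\sigma_y$, and independent Gaussian latent pairs with covariance matrices $M_h-\sigma^2I$. Letting $\sigma\to0$ in (3) gives (9).

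Conversely, the last term of (10) equals $\Delta'M_1\Delta'+\Delta''M_1\Delta''$, where

$$\Delta'=\operatorname{diag}(a_0\sigma_x/\sqrt{\alpha_1},\,0),\qquad \Delta''=\operatorname{diag}(0,\,c_0\sigma_y/\sqrt{\beta_1}).$$

Since $\sigma_x^2\le\alpha_1$ and $\sigma_y^2\le\beta_1$, the enlarged family is admissible in (9), and (3) follows. This proves the claim. Applying Lemma 7 to each sublevel set of $G$ proves part 1.

*Step 3: unrestricted noise.* If $D$ is consistent, then $D=G(M)$ by Step 1. The derivation of (7), carried out with Gaussian noise of unequal variances, shows that $G$ does not depend on $\alpha$. Likewise it does not depend on $\beta$. By (9), it is nondecreasing in $|\gamma|$. Conversely,

$$|\operatorname{Cov}(u^\top X,v^\top Y)|=\Big|\sum_ha_hc_h\gamma_h\Big|\le\max_h|\gamma_h|.\qquad∎$$

**Remark 3.** It is suggested in [1] that nonlinear methods should find shared-seed pairs that are dependent but uncorrelated. They may do so in particular models. However, an index that is consistent on the whole class gives such a pair the same value as an independent pair with the same variances. This conclusion and part 2 persist if variances and covariances are ordered as in [1], because the second component in Step 1 is a small multiple in covariance of the first. Only the necessity of the ridge form uses unordered components.

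**Remark 4.** Continuum regression [15] uses the criteria $\gamma^2\alpha^\nu$ with $\nu\ge-1$. These satisfy part 1 exactly when $\nu\le0$. For $-1\le\nu\le0$, the function $\alpha^{-\nu}$ is the infimum of its tangents $x+y\alpha$, which have $x,y\ge0$. For $\nu>0$, the sublevel sets at positive levels are not convex. PLS, at $\nu=0$, is thus the last consistent member of this family.

### 3.3 Auxiliary lemmas

**Lemma 4.** *Let $Z_n$ and $Z$ have densities and finite $r$-th moments, with laws converging in $\|\cdot\|_{(r)}$. Let $t_n\to t\ne0$ and $N_n\to N$ in $W_r$. Then the laws of the independent sums $t_nZ_n+N_n$ converge in $\|\cdot\|_{(r)}$ to the law of $tZ+N$.*

**Lemma 5.** *Let $\mathcal N$ be a $W_r$-closed subset of the centred laws on $\mathbb R$ with finite $r$-th moment. Suppose that it contains every centred law with $L^{\max(r,2)}$-norm below $\varepsilon$. Suppose also that, for each $\nu\in\mathcal N$, we have $\mu\in\mathcal N$ if and only if $\mu*\nu\in\mathcal N$. Then $\mathcal N$ contains every centred law with finite $r$-th moment.*

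**Lemma 6.** *Let $P$ and $Q$ be laws on $\mathbb R^d$ with finite $r$-th moments and the same moments of order at most $r$. There are laws $P_n\to P$ and $Q_n\to Q$ in $\|\cdot\|_{(r)}$ whose characteristic functions agree on the ball of radius $1/n$. If $P$ and $Q$ have densities, so do $P_n$ and $Q_n$.*

**Lemma 7.** *A relatively closed set $S\subset\Omega$ is an intersection of ridge regions if and only if it contains every positive definite finite sum $\sum_h\Delta_hM_h\Delta_h$ with $M_h\in S$, $\Delta_h$ diagonal and $\sum_h\Delta_h^2\preceq I$.*

## 4 Further Inference

For independent seeds and isotropic noise, Theorems 1 and 3 leave room for a nonlinear index of order $2$. We now construct one.

Let $(A,B)$ be centred, with positive variances $\alpha,\beta$ and characteristic function $\phi$. Define its window by

$$\mathcal W=\Big\{(s,t):\ |s|\le\frac1{2\sqrt\alpha},\ |t|\le\frac1{2\sqrt\beta}\Big\}.$$

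On $\mathcal W$ we have $|\phi-1|\le\frac12\mathbb E(sA+tB)^2\le\frac12$. Writing $e=e^{i(sA+tB)}$, we may therefore set

$$C(s,t)=-\partial_s\partial_t\log\phi=\frac{\mathbb E[ABe]}{\mathbb E[e]}-\frac{\mathbb E[Ae]\,\mathbb E[Be]}{\mathbb E[e]^2},\qquad D^\circ(A,B)=\max_{\mathcal W}|C|.\tag{11}$$

The definition involves no tuning parameter, and it also applies to centred empirical laws. For Gaussian pairs, $D^\circ=|\operatorname{Cov}|$.

**Theorem 8.** *$D^\circ$ is an index of order $2$. Consider a model with finite variances, independent seeds and isotropic noise, and put $d_h=D^\circ(w_h^\top X,v_h^\top Y)$.*

1. *For all unit $u,v$, we have $D^\circ(u^\top X,v^\top Y)\le\sum_h|a_hc_h|\,d_h$. In particular, $D^\circ$ is consistent.*
2. *We have $d_h\ge|\operatorname{Cov}(\xi_h,\omega_h)|$. Moreover, $d_h>0$ if $\xi_h$ and $\omega_h$ are dependent and $Z_h$ has a finite moment generating function near the origin.*
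3. *Suppose that $d_1>\dots>d_H>0$. Given $n$ i.i.d. observations, let $(\hat u_h,\hat v_h)$ maximise the empirical $D^\circ$ over unit vectors orthogonal to the earlier $\hat u_l$ and $\hat v_l$, respectively. Then, up to signs, $(\hat u_h,\hat v_h)\to(w_h,v_h)$ almost surely for every $h$.*

**Proof.** If $(A_n,B_n)\to(A,B)$ in $L^2$, the four expectations in (11) converge locally uniformly and the windows converge. The denominators stay bounded away from zero. Thus $D^\circ$ is $W_2$-continuous. It is unchanged by sign changes because the window is symmetric.

(1) Let $\phi_h$ be the characteristic function of $Z_h$, and put $C_h=-\partial_s\partial_t\log\phi_h$ where $\phi_h\ne0$. The characteristic function of $(u^\top X,v^\top Y)$ is $\prod_h\phi_h(a_hs,c_ht)$, multiplied by a function of $s$ and a function of $t$. No factor vanishes on the window, so there

$$C(s,t)=\sum_ha_hc_h\,C_h(a_hs,c_ht).\tag{12}$$

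In particular, $d_h=\max_{\mathcal W_h}|C_h|$, where $\mathcal W_h$ is the window of $(w_h^\top X,v_h^\top Y)$. Isotropy gives

$$\operatorname{Var}(u^\top X)=\sum_la_l^2\operatorname{Var}\xi_l+\sigma_x^2\ \ge\ a_h^2\operatorname{Var}(w_h^\top X),$$

and similarly for $Y$. Hence $(s,t)\in\mathcal W$ implies $(a_hs,c_ht)\in\mathcal W_h$. The bound follows from (12), and consistency follows from $\sum_h|a_hc_h|\le1$.

(2) The first claim holds because $C_h(0,0)=\operatorname{Cov}(\xi_h,\omega_h)$. If $d_h=0$, then $\phi_h(s,t)=\phi_h(s,0)\phi_h(0,t)$ near the origin. Under the stated condition $\phi_h$ is real analytic on $\mathbb R^2$. The identity then holds everywhere, and the pair is independent.

(3) The centred empirical law of $(X,Y)$ converges almost surely in $W_2$. By continuity and compactness of the spheres, the empirical criterion converges uniformly in $(u,v)$.

Assume the claim for all $l<h$, and let $(u,v)$ be a limit point of $(\hat u_h,\hat v_h)$. Then $a_l=c_l=0$ for $l<h$. The normalised projections of $w_h$ and $v_h$ onto the empirical constraint spaces converge to $w_h$ and $v_h$. Consequently

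$$d_h\le D^\circ(u^\top X,v^\top Y)\le\sum_{l\ge h}|a_lc_l|\,d_l.$$

Since $\sum_l|a_lc_l|\le1$ and $d_l<d_h$ for $l>h$, this forces $|a_hc_h|=1$. ∎

**Remark 5.** Replace $\alpha$ and $\beta$ in the window by the largest eigenvalues of $\operatorname{Var}X$ and $\operatorname{Var}Y$. All projections then share one window, and the same proof gives statements 1–3 under unrestricted noise. This does not contradict Theorem 1, because the new criterion depends on more than the law of the projected pair.

## 5 Examples

All three examples have $H=1$ and $p=q=2$, with $w_1=(2,1)/\sqrt5$ and spherical Gaussian $F$.

**Example 1: a bias that does not vanish with the noise.** Let $\omega_1=\xi_1$ be Gaussian. Let $E_1,E_2$ be i.i.d. with characteristic function $\exp(-|\varepsilon s|^{3/2})$, so that $u^\top E\overset d=\|u\|_{3/2}E_1$. Let $T$ be the difference of two independent copies of $\xi_1$. Kendall's coefficient has absolute value

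$$\mathbb E\big[g_1(|a_1|T/\|u\|_{3/2})\ g_2(|c_1|T)\big],$$

where $g_1$ and $g_2$ are odd and strictly increasing. The maximiser has $v=\pm v_1$ and maximises $|u^\top w_1|/\|u\|_{3/2}$. Hölder's inequality gives $u=\pm(4,1)/\sqrt{17}$. The error is about $12.5^\circ$ for every $\varepsilon>0$.

**Example 2: measures without continuity.** Mutual information and maximal correlation are not indices in the sense of Definition 1, but they also fail. Let $E_1,E_2$ be i.i.d. with the characteristic function $\chi$ from the proof of Theorem 1. Let $g$ be the density with characteristic function $\chi(10s)$, and give $Z_1$ the density

$$g(x)g(y)\,\{1+\cos(5x/4)\cos(5y/4)\}.$$

Then $\phi_1(s,t)-\phi_1(s,0)\phi_1(0,t)$ vanishes for $|s|\le1.15$ and equals $1/4$ at $s=t=5/4$.

The characteristic function of $w_1^\top E$ vanishes for $|s|\ge\sqrt5/2$, and $\sqrt5/2<1.15$. Hence $w_1^\top X$ and $v_1^\top Y$ are independent. For $u=(1,1)/\sqrt2$, the score $u^\top X$ is proportional to $\xi_1+\frac{\sqrt5}3(E_1+E_2)$. It is not independent of $v_1^\top Y$, because $\chi(5\sqrt5/12)>0$. This single model violates (3) for every nonnegative measure that vanishes exactly at independence.

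**Example 3: a component that PLS cannot see.** Let $\xi_1\sim N(0,1)$ and $\omega_1=\xi_1^2-1$, with any isotropic $E$. Then $\operatorname{Cov}(X,Y)=0$, so the PLS criterion is identically zero. On the other hand,

$$\phi_1(s,t)=e^{-it}(1-2it)^{-1/2}\exp\Big(-\frac{s^2}{2(1-2it)}\Big),\qquad C_1(s,t)=\frac{2is}{(1-2it)^2}.$$

Thus $d_1=(1+\sigma_x^2)^{-1/2}>0$, and Theorem 8 recovers both weight vectors.

## 6 Conclusion

Requiring the generating weights to maximise (1) almost determines the criterion. Under unrestricted noise, a continuous criterion can use only finitely many mixed cumulants. With only two moments, or with a shared seed, it must be a function of the PLS criterion. Under isotropic noise and a shared seed, the solutions are exactly the second-order criteria described by ridge regions. Nonlinear dependence can still be exploited with two moments when the seeds are independent, using $D^\circ$ or its variant in Remark 5.

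Two classifications remain open. We have not described all consistent indices for independent seeds and isotropic noise. We have also not classified the indices that are consistent for monotone links only, although Corollary 2 constrains them.

## References

1. C. Grazian, Q. Jin and P. Lafaye de Micheaux. Generative Flexible Latent Structure Regression (GFLSR) model. arXiv:2508.04393, 2025.
2. M. Bilodeau, P. Lafaye de Micheaux and S. Mahdi. The R package groc for generalized regression on orthogonal components. *J. Stat. Softw.* 65(1), 2015.
3. A. Alfons, C. Croux and P. Filzmoser. Robust maximum association estimators. *J. Amer. Statist. Assoc.* 112:436–445, 2017.
4. D. Tsur, Z. Goldfeld and K. Greenewald. Max-sliced mutual information. *NeurIPS*, 2023.
5. L. Mattner. What are cumulants? *Doc. Math.* 4:601–622, 1999.
6. L. Mattner. Cumulants are universal homomorphisms into Hausdorff groups. *Probab. Theory Relat. Fields* 130:151–166, 2004.
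7. J. Virta. On characterizations of the covariance matrix. arXiv:1810.01147, revised version.
8. A. Lindner, L. Pan and K. Sato. On quasi-infinitely divisible distributions. *Trans. Amer. Math. Soc.* 370:8483–8520, 2018.
9. E. G. Effros and S. Winkler. Matrix convexity: operator analogues of the bipolar and Hahn–Banach theorems. *J. Funct. Anal.* 144:117–152, 1997.
10. A. Yeredor. Blind source separation via the second characteristic function. *Signal Processing* 80:897–902, 2000.
11. A. Podosinnikova, F. Bach and S. Lacoste-Julien. Beyond CCA: moment matching for multi-view models. *ICML*, 2016.
12. G. Geenens and P. Lafaye de Micheaux. The Hellinger correlation. *J. Amer. Statist. Assoc.* 117:639–653, 2022.
13. R. Lyons. Distance covariance in metric spaces. *Ann. Probab.* 41:3284–3305, 2013.
14. H. D. Vinod. Canonical ridge and econometrics of joint production. *J. Econometrics* 4:147–166, 1976.
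15. M. Stone and R. J. Brooks. Continuum regression. *J. Roy. Statist. Soc. B* 52:237–269, 1990.

## Appendix A Proofs of the lemmas

**Proof of Lemma 4.** On functions with finite norm $\|\cdot\|_{(r)}$, the translation $T_y$ has operator norm at most $2^r(1+|y|^r)$. Translations and dilations act strongly continuously. Indeed, they do so on the dense subspace of compactly supported continuous functions, and their norms are locally bounded. Hence the density $f_n$ of $t_nZ_n$ converges to the density $f$ of $tZ$.

Couple $N_n$ and $N$ so that $N_n\to N$ in $L^r$. The sums have densities $\mathbb E\,T_{N_n}f_n$ and $\mathbb E\,T_Nf$. Their distance is at most

$$2^r\,\mathbb E(1+|N_n|^r)\,\|f_n-f\|_{(r)}+\mathbb E\|T_{N_n}f-T_Nf\|_{(r)}.$$

The first term tends to zero. So does the second, because its integrand tends to zero in probability and is uniformly integrable. ∎

**Proof of Lemma 5.** Consider a centred compound Poisson law with all moments finite. The cumulants of its $n$-th convolution root are $1/n$ times its own, so all moments of the root tend to zero. For large $n$ the root belongs to $\mathcal N$, and therefore so does the law.

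Centred laws supported on finite arithmetic progressions are $W_r$-dense. Let such a law $\mu$ have masses $p_j$ at the points $x_0+j\tau$, $0\le j\le m$, and put $\Pi(z)=\sum_jp_jz^j$. For all but finitely many $t>0$, the polynomial $\Pi(tz)/\Pi(t)$ has no zero on the unit circle. The corresponding recentred laws tend to $\mu$ as $t\to1$. Since $\mathcal N$ is closed, we may assume that $\Pi$ itself has no zero on the circle.

Let $\ell$ be the winding number of $\Pi$ along the circle. On an annulus around the circle, $z^{-\ell}\Pi(z)$ has a holomorphic logarithm vanishing at $1$. Its Laurent coefficients $b_j$ decay exponentially and sum to zero. They are real because $\Pi$ has real coefficients. Thus

$$\Pi(z)\exp\Big(\sum_{j\ne0}b_j^-(z^j-1)\Big)=z^\ell\exp\Big(\sum_{j\ne0}b_j^+(z^j-1)\Big).$$

After centring, this reads $\mu*\nu_-=\nu_+$, where $\nu_\pm$ is the centred compound Poisson law with Lévy measure $\sum_{j\ne0}b_j^\pm\delta_{j\tau}$. Both laws belong to $\mathcal N$, so $\mu\in\mathcal N$. ∎

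**Proof of Lemma 6.** We use a weighted form of a classical estimate of Wiener. Put $m=P-Q$ and $k=\lfloor r\rfloor$. Choose a real Schwartz function $\psi$ whose Fourier transform equals $1$ on the unit ball, and let

$$g_n=m*\big(n^{-d}\psi(\cdot/n)\big).$$

Let $R(z,y)$ be $\psi(z-y)$ minus its Taylor polynomial of degree $k$ in $y$ at $0$. For some constant $K$,

$$\|R(\cdot,y)\|_{(r)}\le K|y|^r\min(1,|y|^{k+1-r}).$$

For $|y|\le1$ this follows from Taylor's formula and the rapid decay of the derivatives of $\psi$. For $|y|>1$ it follows from the triangle inequality and $k\le r$.

The measure $m$ annihilates polynomials of degree at most $k$, so $g_n(nz)=n^{-d}\int R(z,y/n)\,dm(y)$. Therefore

$$\|g_n\|_{(r)}\le n^r\!\int\|R(\cdot,y/n)\|_{(r)}\,d|m|(y)\le K\!\int|y|^r\min(1,|y/n|^{k+1-r})\,d|m|(y).$$

Since $k+1>r$, the right-hand side tends to zero by dominated convergence.

We have $\int g_n=0$, so $g_n^+$ and $g_n^-$ have the same mass $t_n$, and $t_n\to0$. Set

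$$P_n=\frac{P+g_n^-}{1+t_n},\qquad Q_n=\frac{Q+g_n^+}{1+t_n}.$$

These are probability laws converging to $P$ and $Q$, and they have densities if $P$ and $Q$ do. The Fourier transform of $P_n-Q_n$ is $\hat m(s)(1-\hat\psi(ns))/(1+t_n)$, which vanishes for $|s|\le1/n$. ∎

**Proof of Lemma 7.** Write (4) as $\{M:\Lambda+K\circ M\succeq0\}$, where $\Lambda=\operatorname{diag}(x,x')$, $K$ is symmetric and $\circ$ is the entrywise product. The identity

$$\Lambda+K\circ\sum_h\Delta_hM_h\Delta_h=\sum_h\Delta_h(\Lambda+K\circ M_h)\Delta_h+\Lambda\Big(I-\sum_h\Delta_h^2\Big)$$

shows that ridge regions, and hence their intersections, have the stated property.

Conversely, let $S$ have the property. The empty set is the ridge region with $\Lambda=0$ and $K=-I$, so assume $S\ne\emptyset$. Taking scalar $\Delta_h$ shows that $S$ is convex. Its closure $\bar S$ in the space of symmetric matrices contains every admissible sum, even a singular one, because $(1-t)\sum_h\Delta_hM_h\Delta_h+tM_1\in S$ for $0<t<1$. In particular, $0\in\bar S$.

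Let $M^*\in\Omega\setminus S$. Since $S$ is relatively closed, $M^*\notin\bar S$. There is thus a linear functional $\ell(M)=-\operatorname{tr}(KM)$, with $K$ symmetric, such that $\ell\le1$ on $\bar S$ and $\ell(M^*)>1$.

Take any finite family of matrices $M_h\in S$ and $\Delta_h=\operatorname{diag}(a_h,c_h)$, with no normalisation, and put $L=\ell(\sum_h\Delta_hM_h\Delta_h)$. Rescaling gives $L\le\max(\sum_ha_h^2,\sum_hc_h^2)$. The vectors

$$\Big(\sum_ha_h^2-L,\ \sum_hc_h^2-L\Big)$$

therefore form a convex cone that misses the open negative quadrant. Separating the two sets gives $x,x'\ge0$ with $x+x'=1$ such that $x\sum_ha_h^2+x'\sum_hc_h^2-L\ge0$ for every family.

For a one-term family and $z=(a_1,c_1)^\top$, this says that $z^\top(\Lambda+K\circ M_1)z\ge0$. Hence $S$ lies in the ridge region defined by $\Lambda$ and $K$. For $z=(1,1)^\top$, we have $z^\top(\Lambda+K\circ M^*)z=1-\ell(M^*)<0$, so this region excludes $M^*$. ∎
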